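# Nearly Tight Regret Bounds for Norm-Constrained Nonstationary Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A drifting Mahalanobis metric can be tracked online from pairs of points labeled similar or dissimilar. The best existing guarantees come from general online convex optimization, where the optimal dynamic regret for $T$ rounds, norm bound $B$ and total drift $\gamma$ is $\sqrt{TB(B+\gamma)}$. We determine how far this rate can be improved for metric learning. Let the pairs lie in $\mathbb R^n$, $n\ge2$, at distance at most one, and measure drift in the Frobenius norm. Let the hinge loss be clipped at any level $c\ge2$, or not at all. If the threshold and the nuclear norm are constrained to be at most $B\ge20$, the minimax dynamic regret is

$$\min\Big\{T,\ \sqrt{T\min\{B^2,B\sqrt n,cn^2\}+T\gamma\min\{B,B^{1/2}n^{1/4},n\}}\Big\}$$

up to a factor $O(\log^2(nBT))$. Under an elementwise L1 constraint, the two inner minima become $\min\{B,cn^2\}$ and $\min\{\sqrt B,n\}$. The lower bound applies to every randomized learner that outputs a feasible metric before seeing the next pair. The upper bound needs no knowledge of $\gamma$ and, with an additive term, holds on every subinterval. It is attained by a mirror descent on distributions over metrics, for which we have no polynomial-time implementation.

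## 1 Introduction

Nearest neighbor classification and clustering depend on the distance they are given. Metric learning fits this distance to judgments that two points are alike or unalike. When the judgments change over time, the learner has to follow a moving metric. Its performance is then measured by dynamic regret, its excess loss over a sequence of metrics with total movement $\gamma$.

Greenewald, Kelley and Hero [1] introduced this tracking problem and the algorithm COMID-SADL. They bound the regret on each interval $I=[q,s]$ by $O\big((1+\gamma+\log(s+1))\sqrt{|I|}\big)$, with a constant that depends on the size of the metrics. Their model uses a hinge loss with a learned threshold, a nuclear or elementwise L1 norm, and a clipped version of the loss. Their bound is proved when the clipping level is too high ever to be reached. They point to nonconvexity as the obstacle at other levels, which include the level $c=2$ used in their experiments.

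For the unclipped loss, later work improves the bound to $\tilde O(\sqrt{|I|B(B+\gamma)})$ [8, 9], and this is optimal for general convex losses [7]. The losses of metric learning are special, however. Each depends on one rank-one measurement, each is nonnegative, and a trivial metric never loses more than 2 per round.

This paper gives the minimax rate for these losses, up to logarithms. It covers both norms, imposed as constraints, and every $c\ge2$. For example, consider metrics whose trace is at most that of the identity, so that $B=n$. The general theory gives $n\sqrt T+n^{1/2}\sqrt{T\gamma}$. The true rate, whenever it is below $T$, is

$$n^{3/4}\sqrt T+n^{3/8}\sqrt{T\gamma}.$$

For $c=2$ and $\log T\le n^{3/2}$, our bounds in this example match up to an absolute constant.

### 1.1 Related Work

The margin formulation is due to Kunapuli and Shavlik [3]. Metric tracking was developed further in [2, 4] using other ways of combining mirror descent learners.

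Dynamic regret was introduced by Zinkevich [5], and Hall and Willett [6] analyzed it for mirror descent. Zhang, Lu and Zhou [7] found the optimal rate for general convex losses. Zhang, Lu and Yang [8] and Cutkosky [9] obtained that rate on every interval, up to logarithms. The lower bound in [7] uses losses that need not come from pairwise constraints. For clipped losses, sequential complexities [10] give nonconstructive guarantees, and exponential weights on a grid gives static regret $\tilde O(n\sqrt{cT})$. We know of no earlier result containing the intermediate regime $B\sqrt n$ or its drift coefficient.

Our proofs borrow several ideas.

- Gaussian perturbation of a margin classifier comes from PAC-Bayes theory [11]. Relative entropies at several scales appear in [12, 13], and online chaining in [14].
- Mixing with a fixed prior is the method of Herbster and Warmuth [15]. It was combined with Gaussian comparators for dynamic regret in [16].
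- Lemma 3 uses the self-bounding property of smooth nonnegative functions [17]. It is related to the continuity of smoothed entropy in [18].
- Our rule for combining learners is a variant of those in [1, 19, 20].
- The division into epochs in the lower bound is standard [7]. Lower bounds for proper learners that grow with the norm in fixed dimension were given for logistic regression in [21].

Section 2 sets up the problem. Sections 3 and 4 describe the base learner and the ensemble. Section 5 states the bounds, and Section 6 concludes. Sections 7 to 9 contain the proofs.

## 2 Problem Formulation

Throughout, $n\ge2$, $T\ge2$ and $B\ge20$. The letter $C$ denotes positive absolute constants that may change from line to line.

Let $r(M)$ be either the nuclear norm or the elementwise L1 norm. Put $\chi=\sqrt n$ in the first case and $\chi=1$ in the second. The parameter set is

$$\Theta=\{\theta=(M,\mu):\ M\succeq0,\ r(M)\le B,\ 1\le\mu\le B\}.$$

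Thus $r$ enters as a constraint, and the penalty coefficient of [1] is zero. With $\|\theta\|^2=\|M\|_F^2+\mu^2$, the set $\Theta$ is a compact convex subset of $\mathbb R^d$, where $d=n(n+1)/2+1\le n^2$. Its points have norm at most $\sqrt2B$.

In round $t$ the learner outputs $\hat\theta_t\in\Theta$, possibly at random. It then receives the difference $u_t$ of two points, with $\|u_t\|\le1$. It also receives a label $y_t$, equal to $+1$ for a similar pair and $-1$ for a dissimilar pair. The loss is

$$f_t(M,\mu)=\min\big\{c,\ \big(1+y_t(u_t^\top Mu_t-\mu)\big)_+\big\},\qquad 2\le c\le B+1. \tag{1}$$

The hinge loss is at most $B+1$ on $\Theta$, so $c=B+1$ is the unclipped, convex case. The clipped loss of [1] is $f_t/c$. The point $(0,1)$ has loss at most 2 in every round.

Formula (1) defines $f_t$ on all of $\mathbb R^d$. With $a_t=y_t(u_tu_t^\top,-1)$,

$$|f_t(\theta+v)-f_t(\theta)|\le|\langle v,a_t\rangle|,\qquad \|a_t\|\le\sqrt2. \tag{2}$$

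## 3 Smoothed Mirror Descent Update

By (2), adding Gaussian noise of standard deviation $\sigma$ to every coordinate changes a loss by only $O(\sigma)$, in any dimension. We therefore maintain a distribution on $\Theta$ and measure its movement only after adding noise.

Write $N_\sigma$ for the Gaussian law $N(0,\sigma^2I_d)$, and write $\langle p,f\rangle=\int f\,dp$. Let $j$ range over the $J$ integers from $j_0=-\lceil\log_2T\rceil$ to $j_1=\lceil\log_2c\rceil$. Define

$$\sigma_j=2^j,\qquad \omega_j=(1+|j|)^2\min\{\sigma_j,\sigma_j^2\},\qquad \Delta(p',p)=\sum_j\omega_j\,\mathrm{KL}(p'*N_{\sigma_j}\,\|\,p*N_{\sigma_j}).$$

For each $j$, choose a finite set $\mathcal N_j\subset\Theta$ that minimizes

$$E_j=\log|\mathcal N_j|+\max_{\theta\in\Theta}\frac{\operatorname{dist}(\theta,\mathcal N_j)^2}{2\sigma_j^2}.$$

Let $\nu$ be the average of the uniform distributions on these $J$ sets. *Smoothed mirror descent* (SMD) with learning rate $\eta$ starts from $p_1=\nu$ and updates

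$$p_t^+\in\arg\min_p\ \big\{\eta\langle p,f_t\rangle+\Delta(p,p_t)\big\},\qquad p_{t+1}=\Big(1-\frac1T\Big)p_t^++\frac\nu T. \tag{3}$$

The minimum is over probability measures on $\Theta$. It exists by weak compactness and lower semicontinuity.

## 4 SMD-SADL

The right learning rate depends on the interval and on the drift. As in the strongly adaptive dynamic learning (SADL) scheme of [1], we run several learners and select among them at random.

For each $\eta=2^{-i}$ with $8\le i\le8+\lceil\log_2T\rceil$, let $p_t^\eta$ be the SMD iterate. We add one learner, with index $\eta=1/2$, whose distribution is always the point mass at $(0,1)$. Let $\mathcal E$ be the set of all these indices.

**Algorithm 1 (SMD-SADL).** Set $w_1(\eta)=1$ for $\eta\in\mathcal E$. For $t=1,\dots,T$:

1. Choose $\eta$ with probability proportional to $\eta\,w_t(\eta)$, and output $\hat\theta_t\sim p_t^\eta$.
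2. Receive $(u_t,y_t)$. For all $\eta$, compute $\ell_t(\eta)=\langle p_t^\eta,f_t\rangle$, and let $\hat\ell_t$ be their average under the probabilities of step 1.
3. Set $w_{t+1}(\eta)=w_t(\eta)\big(1+\frac\eta c(\hat\ell_t-\ell_t(\eta))\big)+1$.
4. Update each SMD learner by (3).

The state does not depend on the random draws, and $\mathbb Ef_t(\hat\theta_t)=\hat\ell_t$. In the convex case one can output the mean of the mixture instead, which gives the same guarantees deterministically.

## 5 Minimax Dynamic Regret

For a comparator sequence $\mathbf w=(\theta_t)$ in $\Theta$ and an interval $I=[q,s]\subseteq[1,T]$, define

$$R_{\mathbf w}(I)=\sum_{t\in I}\big(f_t(\hat\theta_t)-f_t(\theta_t)\big),\qquad \gamma_{\mathbf w}(I)=\sum_{q\le t<s}\|\theta_{t+1}-\theta_t\|.$$

The minimax regret $V(T,\gamma)$ is the infimum over learners of the supremum of $\mathbb ER_{\mathbf w}([1,T])$. The supremum runs over all constraint sequences and all $\mathbf w$ with $\gamma_{\mathbf w}([1,T])\le\gamma$. Put $\Lambda=\log(nBT)$ and

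$$D_x=\min\{B^2,\ B\chi,\ xn^2\},\qquad \mathcal R=\min\Big\{T,\ \sqrt{T\big(D_c+\gamma\sqrt{D_1}\big)}\Big\}.$$

**Theorem 1 (Lower Bound).** *For every $\gamma\ge0$, we have $V(T,\gamma)\ge\mathcal R/C$. This remains true if the comparator's threshold must stay constant.*

**Theorem 2 (Strongly Adaptive Upper Bound).** *For every constraint sequence, every interval $I\subseteq[1,T]$ and every $\mathbf w$, SMD-SADL satisfies*

$$\mathbb ER_{\mathbf w}(I)\le C\Lambda^2\sqrt{|I|\big(D_c+\gamma_{\mathbf w}(I)\sqrt{D_1}\big)}+Cc\log T.$$

*The factor $\Lambda^2$ can be dropped when*

$$r\text{ is the nuclear norm},\quad c=2,\quad \sqrt n\le B\le n^{3/2},\quad \log T\le B\sqrt n. \tag{4}$$

**Corollary 1 (Minimax Rate).** *We have $\mathcal R/C\le V(T,\gamma)\le C\Lambda^2\mathcal R$. Under (4), $V(T,\gamma)\le C\mathcal R$.*

For the nuclear norm there are three regimes.

| Range | Static coefficient $D_c$ | Drift coefficient $\sqrt{D_1}$ |
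|---|---|---|
| $B\le\sqrt n$ | $B^2$ | $B$ |
| $\sqrt n\le B\le n^{3/2}$ | $B\sqrt n$ | $B^{1/2}n^{1/4}$ |
| $B\ge n^{3/2}$ | $\min\{B\sqrt n,cn^2\}$ | $n$ |

The following consequences hold for both norms, up to logarithmic factors.

- When $B\ge\chi$, the general rate $\sqrt{TB(B+\gamma)}$ is too large by a factor of at least $(B/\chi)^{1/4}$.
- The drift coefficient never exceeds $n$, however large the metrics are, and it does not depend on $c$.
- Clipping never makes the rate worse. It can improve the rate only when $B\chi>n^2$.

## 6 Conclusion and Future Work

We have determined the dynamic regret of norm-constrained metric tracking up to logarithmic factors, for the hinge loss and for its clipped versions with $c\ge2$. The rate can be polynomially smaller than the optimal rate for general convex losses.

The update (3) optimizes over distributions, and we do not know whether the rate can be reached in polynomial time, even in the convex case. The exact logarithmic factors outside (4) also remain open, as does the rate when $r$ is a penalty.

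## 7 Proof of the Lower Bound

We first build a family of feasible metrics that moves many distances independently while staying small in Frobenius diameter.

**Lemma 1.** *Let $1\le\alpha\le B/20$ and $b=B/(20\alpha)$. There exist an integer $m\ge\frac19\min\{b^2,b\chi,n^2\}$, vectors $v_0,\dots,v_m$ of norm at most one, a threshold $\mu_0\ge4\alpha$, and points $(M_S,\mu_0)\in\Theta$ indexed by $S\in\{\pm1\}^m\cup\{0\}$, such that*

$$\tfrac12v_0^\top M_Sv_0=\mu_0,\qquad \tfrac12v_i^\top M_Sv_i=\mu_0+\alpha S_i\quad(1\le i\le m).$$

*Moreover, at least half of the sign vectors $S$ satisfy $\|M_S-M_0\|_F\le4\alpha\sqrt m$.*

*Proof.* We arrange $S$ as an $l\times k$ matrix, with $m=lk$ and $l\le k\le n/2$. The matrices below are padded with zeros to size $n\times n$. Their diagonal does not depend on $S$, and $M_0$ is that diagonal. The vector for entry $(i,j)$ is $(e_i+e_{l+j})/\sqrt2$, and $v_0=\sqrt{\mu_0/(\alpha\lambda)}\,e_1$, with $\lambda$ and $\mu_0$ given below. In both cases the two identities follow by substitution.

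*Nuclear norm.* Take $k=\min\{\lfloor n/2\rfloor,\lfloor b^2\rfloor\}$, $l=\min\{k,\lfloor b/\sqrt k\rfloor\}\ge1$ and $\lambda=8\sqrt k$. Set

$$M_S=2\alpha\begin{pmatrix}\lambda I_l&S\\S^\top&S^\top S/\lambda\end{pmatrix}=\frac{2\alpha}\lambda\,[\lambda I_l\ \ S]^\top[\lambda I_l\ \ S],\qquad \mu_0=\frac\alpha2\Big(\lambda+\frac l\lambda\Big).$$

This matrix is positive semidefinite, with trace $2\alpha l(\lambda+k/\lambda)\le17\alpha l\sqrt k\le B$. Also $4\alpha\le\mu_0\le\alpha\lambda\le B$.

If $k=\lfloor b^2\rfloor$, then $m\ge b^2/2$. Otherwise $k\ge n/3$ and $m\ge\min\{k^2,b\sqrt k/2\}$. This gives the bound on $m$.

Finally,

$$\|M_S-M_0\|_F^2=4\alpha^2(2m+X),\qquad X=\lambda^{-2}\sum_{j\ne j'}(S^\top S)_{jj'}^2.$$

For uniform $S$ we have $\mathbb EX=k(k-1)l/\lambda^2\le m$. By Markov's inequality, $X\le2m$ with probability at least $1/2$.

*L1 norm.* Take $l=k=\min\{\lfloor n/2\rfloor,\lfloor\sqrt b\rfloor\}$ and $\lambda=4k$. Set

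$$M_S=2\alpha\begin{pmatrix}\lambda I_k&S\\S^\top&\lambda I_k\end{pmatrix},\qquad\mu_0=\alpha\lambda\in[4\alpha,B].$$

This matrix is diagonally dominant, hence positive semidefinite. Its L1 norm is $20\alpha k^2\le B$. Also $m\ge\min\{n^2/9,b/4\}$ and $\|M_S-M_0\|_F^2=8\alpha^2m$. ∎

**Lemma 2.** *Let $Z$ be a sum of independent centered variables, each bounded by $3/2$ in absolute value, and let $v=\mathbb EZ^2$. Then $\mathbb E|Z|\ge\min\{v,\sqrt v\}/\sqrt6$.*

*Proof.* We have $\mathbb EZ^4\le\frac94v+3v^2\le3v(1+v)$. Hölder's inequality gives $v^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Hence $\mathbb E|Z|\ge v/\sqrt{3(1+v)}$. ∎

*Proof of Theorem 1.* We give two random streams, both generated independently of the learner. In each, every $\theta\in\Theta$ has expected loss at least 1 per round given the past. The learner's expected total loss is then at least $T$. It suffices to exhibit a comparator, chosen in hindsight, with smaller expected loss. Averaging then yields a fixed stream and comparator.

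**First stream: drift.** Apply Lemma 1 with $\alpha=1$, so that $m\ge D_1/C$. Let

$$K=1+\Big\lfloor\frac{\gamma}{8\sqrt m}\Big\rfloor,\qquad N=\min\{Km,T\}.$$

Order the pairs $(e,i)$ lexicographically, where $1\le e\le K$ is the epoch and $1\le i\le m$. Give each of the first $N$ pairs $\lfloor T/N\rfloor$ consecutive rounds with $u_t=v_i/\sqrt2$. Any remaining rounds belong to the last epoch used and have $u_t=v_0/\sqrt2$. All labels are independent fair signs.

Since $c\ge2$, every real $z$ satisfies

$$\min\{c,(1+z)_+\}+\min\{c,(1-z)_+\}\ge2.$$

So every $\theta$ has expected loss at least 1.

Let $Z_{e,i}$ be the sum of the labels given to $(e,i)$, or zero if that pair is unused. Put $S^e_i=-\operatorname{sign}Z_{e,i}$, breaking ties with independent fair coins. By symmetry, $S^e$ is uniform and independent of $(|Z_{e,i}|)_i$.

In epoch $e$, the comparator uses $(M_{S^e},\mu_0)$ if $\|M_{S^e}-M_0\|_F\le4\sqrt m$, and $(M_0,\mu_0)$ otherwise. Its total drift is at most $8\sqrt m(K-1)\le\gamma$.

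On a round of $(e,i)$, its loss is $1+y_tS_i^e$ in the first case and 1 in the second. On a remaining round its loss is 1. The first case has probability at least $1/2$, so Lemma 2 gives

$$V(T,\gamma)\ge\frac N2\sqrt{\frac{\lfloor T/N\rfloor}6}\ge\frac{\sqrt{TN}}C.$$

Since $Km\ge\max\{m,\gamma\sqrt m/8\}$, we obtain

$$V(T,\gamma)\ge\frac1C\min\Big\{T,\sqrt{T\big(D_1+\gamma\sqrt{D_1}\big)}\Big\}. \tag{5}$$

**Second stream: rare large losses.** Let $\alpha=\min\{c/12,\ B\chi/(20n^2)\}$. If $\alpha<1$, then $D_c\le20D_1$ and (5) proves the theorem. Otherwise apply Lemma 1 with this $\alpha$. Now $b\ge n^2/\chi\ge n$, so $m\ge n^2/9$ and $\alpha m\ge D_c/180$.

For $|\kappa|\le1/2$, a *$(\kappa,v)$-round* draws a label $y$ with mean $-\kappa$ and presents $u=\sqrt{(1+\kappa y)/2}\,v$. Each label has probability at least $1/4$. The expression inside the hinge in (1) equals

$$1+\kappa\mu+(y+\kappa)\big(\tfrac12v^\top Mv-\mu\big), \tag{6}$$

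which has mean $1+\kappa\mu$. Set

$$\kappa_0=-\frac1{\mu_0},\qquad\kappa_1=\frac{2\alpha}{\mu_0},\qquad\zeta=\frac1{1+2\alpha}.$$

Then $|\kappa_0|,|\kappa_1|\le1/2$ and $(1-\zeta)\kappa_0+\zeta\kappa_1=0$. The rounds are independent. With probability $1-\zeta$ a round is a $(\kappa_0,v_0)$-round. Otherwise it is a $(\kappa_1,v_i)$-round, with $i$ uniform in $\{1,\dots,m\}$.

For $\kappa\in\{\kappa_0,\kappa_1\}$, we claim that any $(M,\mu)$ has expected loss at least $1+\kappa\min\{\mu,\mu_0\}$ in a $(\kappa,v)$-round.

- If either label gives loss $c$, the expectation is at least $c/4\ge1+2\alpha$, which suffices.
- Otherwise no clipping occurs, and Jensen's inequality gives at least $(1+\kappa\mu)_+$. This suffices because $\kappa_1>0$ and $1+\kappa_0\mu_0=0$.

Averaging the claim over the two kinds of round gives expected loss at least 1.

Now consider the fixed comparator $(M_S,\mu_0)$. By (6), its loss is 0 in a $(\kappa_0,v_0)$-round. In a $(\kappa_1,v_i)$-round its loss is $1+2\alpha+\alpha(y+\kappa_1)S_i$, since this value lies in $[0,c]$.

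Let $Z_i$ be the sum of $y_t+\kappa_1$ over the $(\kappa_1,v_i)$-rounds. Choose signs $S_i$ with $S_iZ_i=-|Z_i|$. Since $\zeta(1+2\alpha)=1$, the comparator's expected total loss is $T-\alpha\sum_i\mathbb E|Z_i|$.

Each $Z_i$ is a sum of $T$ independent centered variables bounded by $3/2$. Its variance is $T\zeta(1-\kappa_1^2)/m\ge T/(4\alpha m)$. Lemma 2 gives

$$V(T,\gamma)\ge\frac1C\min\{T,\sqrt{T\alpha m}\}\ge\frac1C\min\{T,\sqrt{TD_c}\}.$$

Together with (5), this proves the theorem. ∎

## 8 SMD Dynamic Regret

The argument follows the usual pattern for mirror descent [6]. We bound the size and slope of the divergence to the comparator, and then the effect of one update. Put

$$H_j=E_j+\log(JT),\qquad U=\sum_j\omega_jH_j,\qquad G=\sum_j\frac{\omega_j\sqrt{2H_j}}{\sigma_j}.$$

Since $J\ge3$, we have $H_j\ge1$. Since $\omega_0=1$ and $\omega_{j_1}\ge c$, it follows that

$$U\ge\sum_j\omega_j\ge1,\qquad U\ge c\log T. \tag{7}$$

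Let $\Phi_t(\theta)=\Delta(\delta_\theta,p_t)$, where $\delta_\theta$ is the point mass at $\theta$. Let $g$ denote a standard Gaussian vector in $\mathbb R^d$.

**Lemma 3.** *On $\Theta$, the function $\Phi_t$ takes values in $[0,U]$ and is $G$-Lipschitz.*

*Proof.* Fix $j$ and write $\sigma=\sigma_j$. For $\theta\in\mathbb R^d$, let $\varphi(\theta)=\mathrm{KL}(\delta_\theta*N_\sigma\,\|\,p_t*N_\sigma)\ge0$.

Since $p_t\ge\nu/T$, each $\theta'\in\mathcal N_j$ has mass at least $1/(JT|\mathcal N_j|)$ under $p_t$. Hence

$$\varphi(\theta)\le\log(JT|\mathcal N_j|)+\frac{\|\theta-\theta'\|^2}{2\sigma^2}.$$

Taking the nearest $\theta'$ shows that $\varphi\le H_j$ on $\Theta$.

Expanding the Gaussian densities gives

$$\varphi(\theta)=\frac{\|\theta\|^2}{2\sigma^2}-\mathbb E\Psi(\theta+\sigma g),\qquad \Psi(z)=\log\int\exp\Big(\frac{2\langle z,\theta'\rangle-\|\theta'\|^2}{2\sigma^2}\Big)dp_t(\theta').$$

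The function $\Psi$ is smooth and convex, with bounded gradient. Therefore, for all $\theta,v\in\mathbb R^d$,

$$0\le\varphi(\theta+v)\le\varphi(\theta)+\langle\nabla\varphi(\theta),v\rangle+\frac{\|v\|^2}{2\sigma^2}.$$

Taking $v=-\sigma^2\nabla\varphi(\theta)$ yields $\|\nabla\varphi(\theta)\|^2\le2\varphi(\theta)/\sigma^2$. Thus $\varphi$ is $\sqrt{2H_j}/\sigma$-Lipschitz on the convex set $\Theta$. Summing over $j$ with weights $\omega_j$ proves the lemma. ∎

This lemma is the source of the improved drift term: the slope is governed by the square root of an entropy, where the Euclidean analysis has the diameter.

**Lemma 4.** *Let $f$ be a loss of the form (1), and let $0<\eta\le1/6$. For all distributions $p,p'$ on $\Theta$,*

$$\langle p,f\rangle-\langle p',f\rangle\le\frac{\Delta(p',p)}\eta+50\eta\big(1+\langle p,f\rangle\big)+\frac3T.$$

*Proof.* Write $P_\sigma h(\theta)=\mathbb Eh(\theta+\sigma g)$. For $j_0\le j\le j_1+1$, define

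$$\tau_j=2\sigma_j\sqrt{j_+},\qquad F_j=(f-\tau_j)_+.$$

Then $F_{j_0}=f$, and $F_{j_1+1}=0$ because $\tau_{j_1+1}\ge c$. For $j\le j_1$, let $h_j=F_j-P_{\sqrt3\sigma_j}F_{j+1}$. Since $P_{\sigma_j}P_{\sqrt3\sigma_j}=P_{\sigma_{j+1}}$, telescoping and (2) give

$$\sum_jP_{\sigma_j}h_j=P_{\sigma_{j_0}}f,\qquad |f-P_{\sigma_{j_0}}f|\le\frac{\sqrt2}T. \tag{8}$$

We need two estimates on $h_j$. Let $\xi$ be a standard normal variable. First, (2) gives

$$|h_j|\le\tau_{j+1}+\sqrt6\,\sigma_j\mathbb E|\xi|\le\beta_j:=6\sigma_j\sqrt{1+j_+}.$$

Second, for $j\ge1$, using (2) and $f\ge0$,

$$P_{\sigma_j}F_j\le f+\sqrt2\,\sigma_j\,\mathbb E\big[|\xi|\,\mathbf 1\{|\xi|>\sqrt{2j}\}\big]=f+\frac2{\sqrt\pi}\Big(\frac2e\Big)^j\le f+1.$$

Hence, for $j\ge1$,

$$P_{\sigma_j}(h_j^2)\le\beta_j\big(P_{\sigma_j}F_j+P_{\sigma_{j+1}}F_{j+1}\big)\le2\beta_j(f+1). \tag{9}$$

Put $\eta_j=\eta/\omega_j$, and let $\mathbb E_j$ denote expectation under $p*N_{\sigma_j}$. The Donsker–Varadhan inequality states that $\mathbb E_{Q'}h\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^h$ for bounded $h$. Applied to $-\eta_jh_j$, it gives

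$$\langle p-p',P_{\sigma_j}h_j\rangle\le\frac{\mathrm{KL}(p'*N_{\sigma_j}\|p*N_{\sigma_j})}{\eta_j}+\varepsilon_j,\qquad \varepsilon_j=\mathbb E_jh_j+\frac1{\eta_j}\log\mathbb E_je^{-\eta_jh_j}.$$

For $j\le0$, Hoeffding's lemma gives $\varepsilon_j\le\eta_j\beta_j^2/2=18\eta(1+|j|)^{-2}$. These terms sum to at most $30\eta$.

For $j\ge1$, we have $\eta_j\beta_j=6\eta(1+j)^{-3/2}\le1$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$, together with (9), gives

$$\varepsilon_j\le\eta_j\mathbb E_jh_j^2\le12\eta(1+j)^{-3/2}\big(1+\langle p,f\rangle\big).$$

These terms sum to at most $20\eta(1+\langle p,f\rangle)$. Summing over all $j$ and applying (8) finishes the proof. ∎

For an interval $I$, write $L_\eta=\sum_{t\in I}\langle p_t^\eta,f_t\rangle$ and $L_{\mathbf w}=\sum_{t\in I}f_t(\theta_t)$.

**Theorem 3 (Dynamic Regret of SMD).** *For $0<\eta\le1/6$, every interval $I=[q,s]$ and every $\mathbf w$,*

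$$L_\eta\le L_{\mathbf w}+50\eta(|I|+L_\eta)+\frac{4U+G\gamma_{\mathbf w}(I)}\eta.$$

*Proof.* Fix $\theta\in\Theta$. The objective in (3) has a nonnegative derivative at $p_t^+$ in the direction $\delta_\theta-p_t^+$. We may differentiate under the integral, because the log ratio of two Gaussian mixtures over $\Theta$ grows at most linearly, uniformly in the mixing measures.

The derivative of the $j$th divergence is

$$\int\log\frac{p_t^+*N_{\sigma_j}}{p_t*N_{\sigma_j}}\ d\big((\delta_\theta-p_t^+)*N_{\sigma_j}\big).$$

The weighted sum of these integrals is $\Phi_t(\theta)-\Delta(\delta_\theta,p_t^+)-\Delta(p_t^+,p_t)$. Therefore

$$\eta\langle p_t^+,f_t\rangle+\Delta(p_t^+,p_t)\le\eta f_t(\theta)+\Phi_t(\theta)-\Delta(\delta_\theta,p_t^+).$$

Since $p_{t+1}\ge(1-1/T)p_t^+$ and $-\log(1-1/T)\le2/T$, (7) gives

$$\Phi_{t+1}(\theta)\le\Delta(\delta_\theta,p_t^+)+\frac{2U}T.$$

Combine these inequalities at $\theta=\theta_t$ with Lemma 4 for $p=p_t$ and $p'=p_t^+$:

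$$\langle p_t,f_t\rangle\le f_t(\theta_t)+\frac{\Phi_t(\theta_t)-\Phi_{t+1}(\theta_t)+2U/T}\eta+50\eta\big(1+\langle p_t,f_t\rangle\big)+\frac3T.$$

By Lemma 3,

$$\sum_{t\in I}\big(\Phi_t(\theta_t)-\Phi_{t+1}(\theta_t)\big)\le\Phi_q(\theta_q)+\sum_{t=q}^{s-1}\big(\Phi_{t+1}(\theta_{t+1})-\Phi_{t+1}(\theta_t)\big)\le U+G\gamma_{\mathbf w}(I).$$

Sum over $t\in I$, and use $|I|\le T$ and $3\le U/\eta$. ∎

## 9 SMD-SADL Bound

It remains to account for the selection among learners and to evaluate $U$ and $G$. Write $\hat L=\sum_{t\in I}\hat\ell_t$.

**Lemma 5.** *For every $\eta\in\mathcal E$ and every interval $I=[q,s]$,*

$$(1-\eta)\hat L\le(1+\eta)L_\eta+\frac{Cc\log T}\eta.$$

*Proof.* Let $x_t(\eta)=\frac\eta c(\hat\ell_t-\ell_t(\eta))\in[-\frac12,\frac12]$. The definition of $\hat\ell_t$ gives $\sum_\eta w_t(\eta)x_t(\eta)=0$. The total weight at time $t$ is therefore $t|\mathcal E|$. Every weight is at least 1, so

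$$\prod_{t\in I}(1+x_t(\eta))\le w_{s+1}(\eta)\le(T+1)|\mathcal E|.$$

Take logarithms. Then use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $x_t(\eta)^2\le\frac{\eta^2}c(\hat\ell_t+\ell_t(\eta))$. Multiplying by $c/\eta$ gives the claim. ∎

**Lemma 6.** *We have $U\le C\Lambda^4D_c$ and $G\le C\Lambda^4\sqrt{D_1}$. Under (4), both bounds hold without the factor $\Lambda^4$.*

*Proof.* We bound $E_j$ using three choices of net.

A single point gives $E_j\le4B^2/\sigma_j^2$.

A maximal $\sigma_j$-separated subset of $\Theta$ has at most $(1+3B/\sigma_j)^d$ points, by comparing volumes. Since $\sigma_j\ge1/(2T)$, this gives $E_j\le Cn^2\Lambda$.

For the third choice, let $W=\mathbb E\sup_{\theta\in\Theta}\langle\theta,g\rangle$. Sudakov's inequality [22, Chapter 7] states that every $\delta$-separated set $\mathcal N\subset\Theta$ satisfies $\log|\mathcal N|\le CW^2/\delta^2$. A maximal such set with $\delta^2=W\sigma_j$ gives $E_j\le CW/\sigma_j$.

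The matrix part of $g$ is distributed as $(\Gamma+\Gamma^\top)/2$, where $\Gamma$ has independent standard normal entries. Its expected operator norm is at most $2\sqrt n$, and its expected largest absolute entry is at most $C\sqrt{\log n}$ [22]. By norm duality, $W\le CB\sqrt n$ for the nuclear norm and $W\le CB\sqrt{\log n}$ for the L1 norm.

Now set

$$Q(\sigma)=\min\{B^2/\sigma^2,\ B\chi/\sigma,\ n^2\}.$$

Since $\sigma_j\le2c\le3B$, we have $Q(\sigma_j)\ge1/9$. The three bounds therefore give $H_j\le C\Lambda Q(\sigma_j)$. Moreover:

- for $\sigma\le1$, we have $\sigma^2Q(\sigma)\le D_1$;
- for $1\le\sigma\le2c$, we have $\sigma Q(\sigma)\le2D_c$ and $Q(\sigma)\le D_1$.

So the $j$th term of $U$ is at most $C\Lambda(1+|j|)^2D_c$, and the $j$th term of $G$ is at most $C\Lambda(1+|j|)^2\sqrt{D_1}$. The first claim follows from $\sum_j(1+|j|)^2\le C\Lambda^3$.

Under (4), we have $j_1=1$ and $D_c=D_1=B\sqrt n$, and also $\log(JT)\le CD_1$. The third net then gives $H_j\le CD_1/\sigma_j$. Hence

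$$U\le CD_1\sum_{j\le1}(1+|j|)^22^j,\qquad G\le C\sqrt{D_1}\sum_{j\le1}(1+|j|)^22^{j/2},$$

and both series converge. ∎

*Proof of Theorem 2.* We may assume $L_{\mathbf w}\le2|I|$. Otherwise, replacing $\mathbf w$ by the constant sequence $(0,1)$ increases the regret and removes the drift. Let $A=U+G\gamma_{\mathbf w}(I)\ge1$.

Suppose first that $A\le|I|$. For each SMD learner in the ensemble, $50\eta<1/2$. Theorem 3, Lemma 5 and (7) then give

$$\hat L-L_{\mathbf w}\le C\big(\eta|I|+A/\eta\big).$$

One of these learners has $\eta$ within a factor of two of $2^{-8}\sqrt{A/|I|}$. For that learner the right side is at most $C\sqrt{A|I|}$.

Suppose instead that $A>|I|$. Apply Lemma 5 to the constant learner, for which $L_{1/2}\le2|I|$. This gives

$$\hat L\le6|I|+Cc\log T\le6\sqrt{A|I|}+Cc\log T.$$

In both cases $\mathbb ER_{\mathbf w}(I)\le C\sqrt{A|I|}+Cc\log T$. Lemma 6 completes the proof. ∎

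*Proof of Corollary 1.* The lower bound is Theorem 1. If $\mathcal R=T$, always playing $(0,1)$ has regret at most $2\mathcal R$.

Otherwise $D_c\le\mathcal R$, and we apply Theorem 2 with $I=[1,T]$. Since $D_c\ge\min\{B,c\}\ge c/2$, the additive term satisfies $c\log T\le2\Lambda\mathcal R$. Under (4), it satisfies $c\log T\le2D_c\le2\mathcal R$. ∎
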